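# Virtual Returns: Safe Policy Improvement With Variance-Exact Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe policy improvement (SPI) asks for evidence, from logged episodes alone, that a new policy is no worse than the one that produced the log. Existing model-based guarantees pay for the size of the model, for the horizon, or for rarely visited states. We show that in finite-horizon MDPs a transformation of the data set removes these costs for any fixed candidate policy.

Suppose the candidate departs from the baseline only at state-action pairs with at least $N$ samples. We turn the log into $N$ *virtual returns*. Their mean is the plug-in value estimate, their spread estimates its exact variance, and they satisfy the same product-moment bounds as $N$ independent returns of the candidate. They are defined through the roots of a polynomial, and our main theorem states that these roots are real.

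As a consequence, the plug-in estimate obeys an empirical Bernstein inequality that involves neither the numbers of states and actions nor the horizon. Its leading constant is optimal for small error probabilities, even along sequences of growing MDPs.

## 1 Introduction

In offline reinforcement learning, an agent receives episodes of a *behavior policy* in an unknown Markov decision process (MDP) and must propose a better policy. *Safe policy improvement* adds the demand that the proposal come with a statistical guarantee [Thomas et al., 2015; Petrik et al., 2016].

SPI with baseline bootstrapping (SPIBB) changes the behavior policy only at pairs observed at least $N_\wedge$ times [Laroche et al., 2019]. To lower this threshold, Wienhöft et al. [2023] transform the MDP and the data so that every pair has two successors, and then apply beta intervals to each pair. They still report a threshold above ten million for an MDP with one hundred states.

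Had we run the new policy itself, the task would be easy. Its returns would be independent, and an empirical Bernstein inequality would give a margin of a few standard errors in any environment. This suggests a different target for the transformation: *can the log be converted into returns of the new policy without losing the accuracy of the model-based estimate?*

Stitching logged transitions into new episodes produces valid returns, but discards most of the data. Averaging over all stitchings uses all the data, but leaves a single number. We average the polynomial whose roots are the negated returns. The average turns out to have real roots again, and these roots can be used in place of returns.

**Contributions.** Let returns lie in $[0,1]$, and let the candidate policy be chosen independently of the data used to certify it.

- We construct the virtual returns and prove that they are real for every data set (Theorems 1 and 2).
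- We deduce that, with probability $1-\delta$, the plug-in estimate exceeds the true value by at most about
$$\hat\sigma\sqrt{2L}+7L/N_\wedge,\qquad L=\ln(1/\delta)+O(\ln\ln N_\wedge)$$
(Theorem 3). Here $\hat\sigma^2$ estimates the finite-sample variance of the plug-in estimate and is computable in quadratic time. Pairs at which the policy is unchanged need no coverage.
- We show that a single beta interval is valid for the entire MDP (Theorem 4).
- We prove that no valid method has a smaller leading term, under conditions that place no separate restriction on the horizon and allow the number of states to be nearly exponential in $N_\wedge$ (Theorem 5).

## 2 Preliminaries

**Definition 1 (MDP).** An MDP $M=(S,A,\iota,P,R)$ has finite state and action sets, an initial state $\iota$, an unknown transition function $P$, and known rewards $R(s,a)\ge0$. It is *acyclic*: no path visits a state twice, and paths end in terminal states. The total reward, or *return*, of every path from $\iota$ is at most 1.

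The expected return of a memoryless policy $\pi$ is $\rho(\pi)$. Every finite-horizon MDP has this form once the time step is part of the state and rewards are rescaled. For a discounted MDP, use states $(s,j)$ with $0\le j<T$ and rewards $\gamma^j(1-\gamma)(R+R_{\max})/(2R_{\max})$. Truncation then changes the normalized value by at most $\gamma^T$.

We write $e_k$ for the $k$-th elementary symmetric polynomial and $\mathbb H$ for the open upper half-plane. A polynomial is *stable* if it does not vanish when all its variables lie in $\mathbb H$. We use two classical results.

**Fact 1 (Grace–Walsh–Szegő; see Wagner [2011]).** Let $g$ be a complex polynomial in $m$ variables that is symmetric and has degree at most one in each variable. For all $u_1,\dots,u_m\in\mathbb H$ there is $u\in\mathbb H$ with $g(u_1,\dots,u_m)=g(u,\dots,u)$.

**Fact 2 [Jogdeo and Samuels, 1968].** If a sum of independent Bernoulli variables has integer mean $k$, then $k$ is a median of the sum.

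## 3 Safe Policy Improvement

The data set $\mathcal D$ consists of $n$ independent complete episodes of the behavior policy $\pi_b$. For a candidate $\pi_I$, we want a number $\zeta$ such that, with probability at least $1-\delta$,
$$\rho(\pi_I)\ge\rho(\pi_b)-\zeta. \tag{1}$$
A negative $\zeta$ certifies a strict improvement. The log contains independent returns of $\pi_b$, so the difficulty is to bound $\rho:=\rho(\pi_I)$ from below.

As in SPIBB, there is a set $\mathcal U$ of *bootstrapped* pairs on which $\pi_I(a\mid s)=\pi_b(a\mid s)$. There is also a threshold $N=N_\wedge$ with $2\le N\le n$. The choice $\mathcal U=\emptyset$ permits every candidate.

Throughout, $\pi_I$, $\mathcal U$ and $N$ are independent of $\mathcal D$. They may come from running any algorithm on other episodes, as in Thomas et al. [2015]. To select among $K$ fixed candidates on $\mathcal D$ itself, replace $\delta$ by $\delta/K$.

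## 4 From Logged Episodes to Virtual Returns

### 4.1 From MDP to Replay Graph

We describe an episode of $\pi_I$ as a Markov chain. Its nodes are the states, the pairs, and one auxiliary node $s^*$ for each nonterminal state $s$.

- From $s$, the chain moves to $(s,a)\in\mathcal U$ with probability $\pi_b(a\mid s)$. With the remaining probability it moves to $s^*$.
- From $s^*$, it moves to $(s,a)\notin\mathcal U$ with probability proportional to $\pi_I(a\mid s)$.
- At $(s,a)$, it collects $R(s,a)$ and moves to $s'$ with probability $P(s'\mid s,a)$.

Let $P_x$ be the successor distribution of node $x$ and $r_x$ its reward, which is zero unless $x$ is a pair. Let $d(x)$ and $\nu(x)$ be the probabilities of visiting $x$ under $\pi_I$ and $\pi_b$.

The two policies differ only at auxiliary nodes, where $P_x$ is known. We call the other nonterminal nodes *sampled*. Each of the $m_x$ logged visits to a sampled node $x$ provides a draw from $P_x$, and we store these draws in a list.

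If a pair outside $\mathcal U$ has fewer than $N$ entries, we *pad* its list to length $N$ with entries leading to a new terminal node $\bot$. No other list is padded.

The *plug-in estimate* $\hat\rho$ is the expected return of the chain that follows a uniformly chosen list entry at every sampled node. Without padding, this is the value of $\pi_I$ in the maximum likelihood MDP, with the probabilities of bootstrapped actions also estimated from the data.

### 4.2 Data-set Transformation

**Definition 2 (Replay).** Place $N$ walkers at $\iota$ and process the nodes in topological order. At an auxiliary node, the walkers present move independently according to $P_x$. At a sampled node, they draw list entries uniformly *without replacement* and follow them. Let $X_1,\dots,X_N$ be their returns. The *replay polynomial* is
$$p(t)=\mathbb E\Big[\prod_{i=1}^N(t+X_i)\,\Big|\,\mathcal D\Big].$$

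No list runs out. The lists of $\iota$ and of the pairs outside $\mathcal U$ have at least $N$ entries. Any other sampled node $x$ is entered only through list entries that point to it. There are exactly $m_x$ such entries, and each carries at most one walker.

An average of real-rooted polynomials need not be real-rooted, as $\frac12t^2+\frac12(t+1)^2$ shows. Our main theorem says that this average always is.

**Theorem 1 (Preservation of real roots).** For every data set there are $Z_1,\dots,Z_N\in[0,1]$ such that
$$p(t)=\prod_{i=1}^N(t+Z_i).$$

We call the $Z_i$ the *virtual returns*. Appendix A contains all proofs.

Let $\bar Z$ be their mean, and define their squared standard error as for an ordinary sample:
$$\hat\sigma^2=\frac1{N(N-1)}\sum_{i=1}^N(Z_i-\bar Z)^2 .$$
Let $\varepsilon$ be the probability, over both the data and the replay, that a given walker draws a padding entry.

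**Theorem 2 (Preservation of moments).** We have $\bar Z=\hat\rho$ and $\hat\sigma^2=\hat\rho^2-\mathbb E[X_1X_2\mid\mathcal D]$. For $1\le k\le N$,
$$\rho^k-k\varepsilon\;\le\;\mathbb E\,e_k(Z)\Big/\binom Nk\;\le\;\rho^k .$$
In particular, $|\mathbb E\hat\sigma^2-\operatorname{Var}\hat\rho|\le2\varepsilon$, and
$$\mathbb E\prod_{i=1}^N(t+Z_i)\le(t+\rho)^N\qquad\text{for all }t\ge0. \tag{2}$$

Our guarantees hold for any value of $\varepsilon$, which affects only their tightness. It is at most the sum of $\Pr(m_x<N)$ over the pairs $x\notin\mathcal U$ with $d(x)>0$. By the Chernoff bound, such a term is at most $e^{-N/4}$ when $n\nu(x)\ge2N$.

For an example, take a single pair with four samples, leading to returns $0,0,1,1$, and let $N=2$. Then $p(t)=t^2+t+\frac16$, and the virtual returns are $\frac12\pm\frac1{\sqrt{12}}$. They give $\hat\sigma^2=\frac1{12}$, which is the squared standard error of all four samples.

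Auxiliary states add no information, and they do not affect the construction.

**Proposition 1 (Invariance).** Replace the transitions of a pair by a tree of reward-free sampled nodes, and route each list entry along its branch. The virtual returns do not change. In particular, they are invariant under the two-successor transformation of Wienhöft et al. [2023].

## 5 SPI with Virtual Returns

Inequality (2) is the property of independent samples on which confidence bounds by betting rest [Waudby-Smith and Ramdas, 2024]. Because the roots are real, the first two non-leading coefficients of $p$ give a lower bound on the whole product.

Fix $\theta\in(0,1]$ and put
$$\kappa=\cosh(\theta/2),\qquad J_N=1+\Big\lceil\frac{\ln N}{2\theta}\Big\rceil .$$
For instance, $\theta=\frac12$ gives $\kappa<1.04$.

**Theorem 3 (Variance-based guarantee).** Let $\delta\in(0,1)$, $L=\ln(J_N/\delta)$ and
$$\underline\rho=\hat\rho-\kappa\,\hat\sigma\sqrt{2L}-\frac{7L}N .$$
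For every MDP, every $\pi_I$ and $\mathcal U$ as above, and all $2\le N\le n$,
$$\Pr(\underline\rho>\rho)\le\delta .$$
Moreover, with $\mathrm{MSE}=\mathbb E(\hat\rho-\rho)^2$,
$$\mathbb E(\rho-\underline\rho)_+\le\big(1+\kappa\sqrt{2L}\big)\sqrt{\mathrm{MSE}+2\varepsilon}+\frac{7L}N . \tag{3}$$

The first term of (3) reflects the actual error of the plug-in estimate. To make the second term smaller than $\zeta$, a threshold *linear* in $1/\zeta$ suffices.

**Corollary 1 (Improvement guarantee).** Let $\hat\rho_b$ and $\hat\sigma_b$ be the mean and standard error of the $n$ logged returns, and let $L=\ln(2J_n/\delta)$. With probability at least $1-\delta$, inequality (1) holds with
$$\zeta=\kappa(\hat\sigma+\hat\sigma_b)\sqrt{2L}+\frac{14L}N-\hat\rho+\hat\rho_b .$$

### 5.1 One Beta Interval for the Whole MDP

Let $I^{-1}_\alpha(a,b)$ be the $\alpha$-quantile of the beta distribution, with $I^{-1}_\alpha(0,b)=0$.

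**Theorem 4 (Beta-based guarantee).** Let $k=\lfloor N\hat\rho\rfloor$. With probability at least $1-\delta$,
$$\rho\ge I^{-1}_{\delta/2}(k,\,N-k+1).$$

This is the Clopper–Pearson bound for a single two-successor pair with $N$ samples, at level $\delta/2$. For such a pair, no valid bound that is monotone in $k$ exceeds the Clopper–Pearson bound at level $\delta$. Passing from one pair to an arbitrary MDP therefore costs at most rounding and a factor two in $\delta$.

### 5.2 Policies without a Count Threshold

If $\pi_b$ is known, importance weights can replace the threshold.

**Proposition 2 (Importance weights).** Let $\pi_I$ be arbitrary. Omit the auxiliary nodes and the padding, store the logged actions in the list of each state, and take $N=n$. Let each walker weight every reward by the product of the ratios $\pi_I(a\mid s)/\pi_b(a\mid s)$ that it has drawn so far. Then $p(t)=\prod_i(t+Z_i)$ with all $Z_i\ge0$, and (2) holds. For each fixed $\mu>0$, with probability at least $1-\delta$,
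$$\bar Z-\rho\le\Big(1+\frac1\mu\Big)\frac{\ln(1/\delta)}n+\frac\mu{2n}\sum_{i=1}^n(Z_i-\rho)^2 .$$

Here $\bar Z$ is the marginalized importance sampling estimate [Xie et al., 2019]. No bound on the ratios is required.

**Comparison of the guarantees.** Table 1 lists the margins for returns in $[0,1]$. Its first two rows were stated for a policy computed from the same data, with counts pooled over time. Our results therefore do not imply them, and we make no use of them.

| Method | Margin |
|---|---|
| SPIBB, as stated by Laroche et al. [2019] | $O\big((1-\gamma)^{-1}\sqrt{(\lvert S\rvert+\ln(\lvert A\rvert/\delta))/N}\big)$ |
| Two-successor SPIBB, as stated by Wienhöft et al. [2023] | $O\big((1-\gamma)^{-1}\sqrt{\ln(\lvert S\rvert\lvert A\rvert/\delta)/N}\big)$ |
| One replay and Hoeffding's inequality | $\sqrt{\ln(1/\delta)/(2N)}$ |
| Theorem 4 | $\hat\rho-I^{-1}_{\delta/2}(k,N-k+1)$ |
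| Theorem 3 | $\kappa\hat\sigma\sqrt{2L}+7L/N$ |

*Table 1: Margins at threshold $N$. Only the last shrinks when pairs have more than $N$ samples.*

## 6 Implementation and Evaluation

Our evaluation is theoretical. We first show that the roots never have to be computed.

### 6.1 Computing the Guarantee

By Theorem 2, two walkers suffice. Let $\hat P_x$ be the successor distribution of one walker. Backward induction gives its expected remaining return $\hat V(x)$, and $\hat\rho=\hat V(\iota)$.

Let $B(x,y)=B(y,x)$ be the expected product of the remaining returns of two walkers at $x$ and $y$. It is zero if either node is terminal. If $x$ is processed before $y$, then
$$B(x,y)=r_x\hat V(y)+\sum_{x'}\hat P_x(x')B(x',y).$$
If both walkers are at a sampled node with list $y_1,\dots,y_m$, then
$$B(x,x)=2r_x\hat V(x)-r_x^2+\frac1{m(m-1)}\sum_{i\ne j}B(y_i,y_j).$$
At an auxiliary node, $B(x,x)$ is the average of $B$ over two independent successors.

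We evaluate these equations on the positions that two walkers can reach and obtain $\hat\sigma^2=\hat\rho^2-B(\iota,\iota)$. With equal list entries grouped, the number of operations is quadratic in the number of edges of the replay graph.

### 6.2 Optimality

Let $V(x)$ be the true expected remaining return of $\pi_I$, and let $v_x=\operatorname{Var}_{y\sim P_x}V(y)$. With $x$ ranging over the pairs with $d(x)>0$, define
$$\nu_{\min}=\min_x\nu(x),\qquad \sigma^2=\sum_x\frac{d(x)^2v_x}{\nu(x)},\qquad w=\sigma\sqrt{\frac{2\ln(1/\delta)}n}.$$
The quantity $\sigma^2/n$ is the Cramér–Rao bound for off-policy evaluation [Jiang and Li, 2016].

**Theorem 5 (Uniform optimality).** Consider any sequence of instances $(M,\pi_b,\pi_I,n,\delta)$ with $\nu_{\min}>0$. Put $N=\lfloor n\nu_{\min}/2\rfloor$ and assume
$$\frac N{\ln(2|S||A|)}\to\infty,\qquad \frac{\ln(1/\delta)}{\ln\ln N}\to\infty,\qquad \frac{\ln(1/\delta)}N=o(w).$$

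1. With $\mathcal U=\emptyset$ and $\theta=1/\ln N$, the bound of Theorem 3 satisfies $\mathbb E(\rho-\underline\rho)_+\le(1+o(1))\,w$.
2. Let $b$ be any statistic that exceeds the value of $\pi_I$ with probability at most $\delta$ under every transition function with the same support as $P$. Then $\mathbb E(\rho-b)_+\ge(1-o(1))\,w$.

The third assumption only says that the variance term is the leading term. A term of order $\ln(1/\delta)/N$ cannot be dropped in general: $N$ successes at a single pair are compatible with any success probability above $\delta^{1/N}$.

This observation also separates our bounds from rectangular confidence sets. Take a deterministic chain of $H$ pairs ending in reward 1, with $N$ samples each. A valid confidence set must allow any one pair to succeed with probability close to $\delta^{1/N}$. If the set is a product over pairs, it allows all of them to do so, and it certifies at most about $\delta^{H/N}$. Theorem 4 certifies $(\delta/2)^{1/N}$ for every $H$.

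## 7 Related Work

Replaying transitions without replacement is due to Fonteneau et al. [2010] and Mandel et al. [2016]. Grünewälder and Obermayer [2011] relate the plug-in estimate in acyclic models to an average of Monte Carlo estimates. Kalyanakrishnan et al. [2025] derive Hoeffding bounds from such an average. These ideas already give worst-case margins of order $N^{-1/2}$, and together with the method of Bentkus [2004] they would give Theorem 4 with a worse constant. They do not give the variance of the average, which is what Theorem 1 provides. Our two-walker variance estimate resembles that of Lee and Whiteley [2018] for particle filters.

The proof of Theorem 1 uses the stability method that Borcea et al. [2009] developed for negative dependence and exclusion processes. Averaging polynomials while keeping their roots real is also the idea behind finite free convolution [Marcus et al., 2022]. We are not aware of an earlier use in policy evaluation. The step from products to empirical Bernstein bounds is standard for independent data [Waudby-Smith and Ramdas, 2024].

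In off-policy evaluation, Yin and Wang [2020] show that the plug-in estimate attains the Cramér–Rao bound asymptotically. The high-probability bounds of Yin et al. [2021] have lower-order terms that grow with the horizon and the number of pairs. Bootstrap intervals are justified asymptotically [Hao et al., 2021; Su et al., 2026]. The sequential test of Ariu et al. [2026] is optimal as $\delta\to0$ for a fixed MDP, but adds a term of order $|S|^2|A|\ln n$ to $\ln(1/\delta)$. Kueffner et al. [2026] build anytime-valid confidence sets for the individual transition distributions.

Within SPI, Sharma et al. [2025] use trajectory returns to pass through rarely visited states, with guarantees governed by the count threshold. Zurek and Chen [2026] settle the worst-case sample complexity of plug-in planning with a generative model.

## 8 Conclusion

A log that covers the changed pairs $N$ times can be transformed into $N$ virtual returns of the new policy. They keep the accuracy of the plug-in estimate and support the betting bounds available for independent data. The resulting guarantee holds at every sample size and has an optimal leading term.

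Three restrictions remain. The candidate must be independent of the certifying data. In a stationary MDP with cycles, samples from different time steps are not pooled. Finally, Corollary 1 does not exploit the correlation between the two value estimates.

## A Proofs

### Proof of Theorem 1

Fix $\mathcal D$ and introduce a variable $z_x$ for every node. At any stage of the replay, let $x_i$ be the position of walker $i$ and $G_i$ the reward it has collected. Define
$$f(t,z)=\mathbb E\Big[\prod_{i=1}^N(t+G_i+z_{x_i})\,\Big|\,\mathcal D\Big].$$
Initially $f=(t+z_\iota)^N$, which is stable. We show that processing a node $x$ preserves stability.

Collecting the reward replaces $z_x$ by $z_x+r_x$. This substitution maps $\mathbb H$ to itself, so $f$ stays stable.

If $x$ is auxiliary, the walkers at $x$ move independently. Hence $z_x$ is replaced by $\sum_yP_x(y)z_y$. Since $\mathbb H$ is convex, $f$ stays stable.

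Now let $x$ be sampled, with list $y_1,\dots,y_m$. If $m=0$, no walker is at $x$ and nothing changes. Otherwise, at most $m$ walkers are at $x$, so
$$f=\sum_{k=0}^mf_k\,z_x^k$$
with polynomials $f_k$ that do not involve $z_x$.

Condition on the replay so far and expand the product that defines $f$. Every term containing $z_x^k$ singles out $k$ of the walkers at $x$. These walkers draw a uniformly random $k$-subset of the list. The new polynomial is therefore
$$f^{\mathrm{new}}=\sum_{k=0}^mf_k\,\frac{e_k(z_{y_1},\dots,z_{y_m})}{\binom mk}.$$

Give all its variables values in $\mathbb H$, so that the $f_k$ become complex numbers. Apply Fact 1 to $g=\sum_kf_ke_k/\binom mk$ at the point $(z_{y_1},\dots,z_{y_m})$. It yields $u\in\mathbb H$ with
$$f^{\mathrm{new}}=\sum_kf_ku^k=f\big|_{z_x=u}\ne0 .$$
Thus $f^{\mathrm{new}}$ is stable.

At the end of the replay, $p(t)=f(t,0)$. Let all $z_x$ tend to 0 within $\mathbb H$. The polynomials $f(\cdot,z)$ are monic of degree $N$ and have no root in $\mathbb H$. By continuity of roots, neither has $p$. Since $p$ has real coefficients, all its roots are real.

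Finally, $X_i\in[0,1]$. Hence $p(t)>0$ for $t>0$, and $(-1)^Np(t)>0$ for $t<-1$. The roots lie in $[-1,0]$. ∎

### Proof of Theorem 2

The walkers are exchangeable. Comparing coefficients in Theorem 1 gives
$$U_k:=e_k(Z)\Big/\binom Nk=\mathbb E[X_1\cdots X_k\mid\mathcal D].$$
A single walker follows uniformly chosen list entries, so $\bar Z=U_1=\hat\rho$. The identity $\sum_iZ_i^2=e_1^2-2e_2$ gives $\hat\sigma^2=U_1^2-U_2$.

*Coupling.* Generate the logged episodes and the replay together, node by node in topological order. When a sampled node $x$ is processed, the past determines $m_x$ and the set of walkers at $x$. Given the past, the $m_x$ logged successors are independent draws from $P_x$.

The walkers choose distinct list positions independently of the contents. Given these positions, the walkers that receive logged entries therefore make independent transitions according to $P_x$. A walker that receives a padding entry stops, and we continue a copy of it from $x$ using fresh draws from the true chain.

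The $N$ continued paths are independent episodes of $\pi_I$. Their returns $Y_1,\dots,Y_N$ satisfy
$$0\le X_i\le Y_i\le1,\qquad\Pr(X_i\ne Y_i)\le\varepsilon. \tag{4}$$
Hence $\rho^k-k\varepsilon\le\mathbb EU_k\le\rho^k$, and expanding the product gives (2).

Finally, $\mathbb E\hat\sigma^2-\operatorname{Var}\hat\rho=(\mathbb EU_1)^2-\mathbb EU_2$. Both terms on the right lie in $[\rho^2-2\varepsilon,\rho^2]$. ∎

### Proof of Proposition 1

In the original replay, condition on which child of the tree's root each walker's entry is routed to. The walkers routed to a given child hold uniformly random distinct entries among those routed there, independently across children. This is the replay rule at that child. By induction down the tree, the walkers' successors have the same joint law in both replays. ∎

### Proof of Theorem 3

Put $\Delta=\bar Z-\rho$, $s^2=\frac1N\sum_i(Z_i-\bar Z)^2$ and $\ell=L/N$. Note that $s\le\frac12$.

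For $\mu>0$, let $\lambda=\mu/(1+\mu)$ and $W=\prod_i(1+\lambda(Z_i-\rho))$. Then $W>0$, and (2) with $t=1/\lambda-\rho$ gives $\mathbb EW\le1$. By Markov's inequality, $\ln W\le L$ with probability at least $1-e^{-L}$.

For real $u\ge-\lambda$,
$$u-\ln(1+u)=\int_0^u\frac{y}{1+y}\,dy\le\frac{u^2}{2(1-\lambda)} .$$
By Theorem 1, this applies to each $u=\lambda(Z_i-\rho)$. Hence $\ln W\le L$ implies
$$\Delta\le\ell+\frac\ell\mu+\frac\mu2(s^2+\Delta^2). \tag{5}$$
With probability at least $1-\delta$, inequality (5) holds for all $\mu=e^{-j\theta}$ with $0\le j<J_N$. Assume this event. We may also assume $0<\Delta\le1$ and $\ell\le\frac17$, since otherwise $\underline\rho\le\rho$ is immediate.

If $s\ge\sqrt{2\ell}$, then $\mu^*=\sqrt{2\ell}/s$ lies in $[N^{-1/2},1]$, because $L\ge\ln2$. Some grid point satisfies $|\ln(\mu/\mu^*)|\le\theta/2$. For that point,
$$\frac\ell\mu+\frac{\mu s^2}2=s\sqrt{2\ell}\,\cosh\ln\frac\mu{\mu^*}\le\kappa s\sqrt{2\ell}.$$
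If $s<\sqrt{2\ell}$, then $\mu=1$ bounds the same expression by $\ell+s\sqrt{2\ell}$.

In both cases $\Delta\le a+\Delta^2/2$, where $a=\kappa s\sqrt{2\ell}+2\ell$. Since $\Delta\le1$, we get $\Delta\le2a$ and then $\Delta\le a+2a^2$. Using $s\le\frac12$ and $\kappa^2<1.28$,
$$2a^2\le2\kappa^2\ell+16\ell^2<5\ell .$$
Therefore $\Delta\le\kappa s\sqrt{2\ell}+7\ell$. As $s^2/N\le\hat\sigma^2$, this gives $\underline\rho\le\rho$.

For (3), use $(\rho-\underline\rho)_+\le|\rho-\hat\rho|+\kappa\hat\sigma\sqrt{2L}+7L/N$. Then apply Jensen's inequality and $\mathbb E\hat\sigma^2\le\mathrm{MSE}+2\varepsilon$. ∎

### Proof of Corollary 1

The first part of Theorem 3 used only (2) and $Z_i\in[0,1]$. It therefore also applies to the $n$ independent numbers obtained by subtracting each logged return from 1. Apply it to these numbers and to the virtual returns, each at level $\delta/2$, and use $N\le n$. ∎

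### Proof of Theorem 4

After the replay, draw independent Bernoulli variables with means $X_1,\dots,X_N$, and let $K$ be their sum. By (4), $K$ is stochastically dominated by $\mathrm{Bin}(N,\rho)$. By Theorem 1,
$$\mathbb E[u^K\mid\mathcal D]=\mathbb E\Big[\prod_i(1+(u-1)X_i)\,\Big|\,\mathcal D\Big]=\prod_i(1+(u-1)Z_i).$$
So, given $\mathcal D$, the variable $K$ is distributed as a sum of independent Bernoulli variables with total mean $N\hat\rho\ge k$. Lowering their means until the total is $k$ and applying Fact 2 gives $\Pr(K\ge k\mid\mathcal D)\ge\frac12$.

Let $k_0\le N+1$ be the least integer with $\Pr(\mathrm{Bin}(N,\rho)\ge k_0)<\delta/2$. For $1\le j\le N$, the binomial tail at $j$ equals the $\mathrm{Beta}(j,N-j+1)$ distribution function at $\rho$. The claimed bound therefore fails exactly when $k\ge k_0$, and
$$\tfrac12\Pr(k\ge k_0)\le\Pr(K\ge k_0)<\delta/2 .\qquad∎$$

### Proof of Proposition 2

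Repeat the proof of Theorem 1 with factors $t+G_i+W_iz_{x_i}$, where $W_i$ is the current weight of walker $i$. At a state whose list entries have ratios $\omega_1,\dots,\omega_m$, the monomial $z_x^k$ becomes $e_k(\omega_1z_{y_1},\dots,\omega_mz_{y_m})/\binom mk$.

Positive ratios map $\mathbb H$ to itself, so Fact 1 applies as before. Zero ratios follow by continuity of the roots of monic polynomials. Since $p(t)>0$ for $t>0$, all $Z_i$ are nonnegative.

By the coupling in the proof of Theorem 2, the walkers follow independent episodes of $\pi_b$. Their weighted returns have mean at most $\rho$, which gives (2). The derivation of (5) needs only (2) and $Z_i-\rho\ge-1$. ∎

### Proof of Theorem 5

Write $L_0=\ln(1/\delta)$. The assumptions imply $N\to\infty$, $L_0\to\infty$ and $1/N=o(\sigma/\sqrt n)$. Sums over $x$ range over the pairs with $d(x)>0$.

We use two standard facts. By the law of total variance, $\sum_xd(x)v_x$ is at most the variance of the return, so
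$$\sum_xd(x)v_x\le\tfrac14 . \tag{6}$$
The same holds for the chain started at any reachable node. Next, consider a chain with other successor distributions $P'_x$ at the pairs, with visiting probabilities $d'$ and value $\rho'$. Telescoping $V$ along its paths gives
$$\rho'-\rho=\sum_xd'(x)(P'_x-P_x)V. \tag{7}$$

*Part 1.* Let $\hat d(x)$ be the probability, given $\mathcal D$, that one walker visits $x$. Let $\bar m_x=\max(m_x,N)$, and let $y_{x,j}$ be the logged successors of $x$. By (7), with $V(\bot)=0$,
$$\hat\rho-\rho=\sum_x\frac{\hat d(x)}{\bar m_x}\sum_{j\le m_x}\big(V(y_{x,j})-P_xV\big)-\sum_x\hat d(x)\frac{\bar m_x-m_x}{\bar m_x}P_xV .$$
In topological order, the terms of the first sum are martingale differences. The second sum is nonnegative and at most the conditional probability of drawing a padding entry, so its second moment is at most $\varepsilon$. Hence
$$\sqrt{\mathrm{MSE}}\le\sqrt\Sigma+\sqrt\varepsilon,\qquad\Sigma=\sum_x\mathbb E\big[\hat d(x)^2/\bar m_x\big]v_x .$$

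The variable $N\hat d(x)$ is the conditional mean of the number of walkers that visit $x$. By the coupling, that number is dominated by $\mathrm{Bin}(N,d(x))$. Jensen's inequality gives $\mathbb E\hat d(x)^2\le d(x)^2+d(x)/N$.

Fix $\eta\in(0,1)$. Since $n\nu(x)\ge2N$, the Chernoff bound gives $\Pr(m_x<(1-\eta)n\nu(x))\le e^{-\eta^2N}$. Together with (6),
$$\Sigma\le\frac1{1-\eta}\Big(\frac{\sigma^2}n+\frac1{8N^2}\Big)+|S||A|e^{-\eta^2N}.$$
The last term and $\varepsilon\le|S||A|e^{-N/4}$ are both $o(N^{-2})$. As $\eta$ is arbitrary, $\mathrm{MSE}+2\varepsilon\le(1+o(1))\sigma^2/n$.

Finally, $\kappa\to1$, $L=(1+o(1))L_0$ and $L/N=o(w)$. Part 1 follows from (3).

*Part 2.* Fix $\eta\in(0,1)$ and put
$$c_x=\frac{d(x)}{\nu(x)},\qquad\beta=\frac{(1-\eta)w}{\sigma^2},\qquad\tau=\frac\beta{\nu_{\min}} .$$
Since $1/\nu_{\min}\le n/(2N)$, we have $\tau\le L_0/(Nw)\to0$. Define
$$u(x,y)=\beta c_x\big(V(y)-P_xV\big),\qquad P'_x(y)=P_x(y)\big(1-u(x,y)\big),$$
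with $u=0$ at pairs where $d(x)=0$. As $|u|\le\tau$, the function $P'$ is eventually a transition function with the same support as $P$. We show that it lowers the value by about $(1-\eta)w$ and cannot be ruled out at level $\delta$.

Twice we use the following observation. For nonnegative terms $a_j$, we have $(\sum_ja_j)^2\le2\sum_ja_j\sum_{k\ge j}a_k$. Suppose that, whenever $a_j>0$, the conditional mean of $\sum_{k\ge j}a_k$ given the history determining $a_j$ is at most $C$. Then
$$\mathbb E\Big(\sum_ja_j\Big)^2\le2C\,\mathbb E\sum_ja_j. \tag{8}$$

*The value.* Let $q$ and $q'$ be the laws of an episode of $\pi_I$ under $P$ and $P'$. Let $F$ be the sum of $c_xv_x$ over the pairs that the episode visits. Then $\mathbb E_qF=\sigma^2$, and (7) gives $\rho'=\rho-\beta\,\mathbb E_{q'}F$. By (6) and (8),
$$\sigma^2\le\frac1{4\nu_{\min}},\qquad\mathbb E_qF^2\le\frac{\sigma^2}{2\nu_{\min}} .$$
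Since $-\ln(1-u)\le u+u^2$ for $|u|\le\frac12$,
$$\sum(\sqrt q-\sqrt{q'})^2\le\mathrm{KL}(q\|q')\le\beta^2\sum_xd(x)c_x^2v_x\le\frac{\beta^2\sigma^2}{\nu_{\min}} .$$
Using $q-q'\le2\sqrt q\,|\sqrt q-\sqrt{q'}|$ and Cauchy–Schwarz, we obtain $\mathbb E_qF-\mathbb E_{q'}F\le\sqrt2\,\tau\sigma^2$. Therefore
$$\rho-\rho'\ge(1-\sqrt2\,\tau)(1-\eta)\,w. \tag{9}$$

*The likelihood ratio.* Let $u_1,u_2,\dots$ be the values of $u$ along one logged episode. Its log-likelihood ratio of $P$ against $P'$ is
$$\sum_ju_j+Q,\qquad Q=\big(\tfrac12+O(\tau)\big)\sum_ju_j^2 .$$
Under $P$, the $u_j$ are martingale differences with $\mathbb E\sum_ju_j^2=\beta^2\sigma^2$.

Suppose $u_j\ne0$ and the next state $y$ is not terminal. Then $\pi_I$ can reach $y$, so $\nu(y)\ge\nu_{\min}$. From $y$, the behavior policy thus visits any pair $x$ with probability at most $\nu(x)/\nu_{\min}$. Hence (8) applies to $a_j=u_j^2$ with
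$$C=\tau^2+\beta^2\sigma^2/\nu_{\min}\le\tfrac54\tau^2 .$$
This gives $\mathbb EQ^2=o(\beta^2\sigma^2)$.

Since $n\beta^2\sigma^2=2(1-\eta)^2L_0$, the log-likelihood ratio $\Lambda$ of all $n$ episodes has mean $(1+o(1))(1-\eta)^2L_0$ and variance $O(L_0)$. By Chebyshev's inequality and the validity of $b$ under $P'$,
$$\Pr\nolimits_P(b>\rho')\le\Pr\nolimits_P\big(\Lambda>(1-\eta)L_0\big)+e^{(1-\eta)L_0}\,\delta\;\longrightarrow\;0 .$$
With (9), this yields $\mathbb E(\rho-b)_+\ge(1-\eta-o(1))\,w$. Since $\eta$ is arbitrary, Part 2 follows. ∎
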